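# Learning Aspiration in Games of Common Interest: Cooperation with Two Players, Undecidability with Fourteen

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study satisficing players in a repeated finite game. Each takes the average of his past payoffs as his aspiration level and, subject to inertia, draws an action uniformly at random when his current payoff appears to fall short of it. Payoffs are perceived with small errors whose density is positive, symmetric and log-concave. Cho and Matsui (2005) show that such players reach the efficient outcome of a symmetric 2×2 coordination game. We ask in which games they learn, with probability one, to play an outcome that is strictly best for everyone. Two players always do. With $d+1\ge3$ players, for any Lipschitz flow with a bounded trapping region in $\mathbb R^d$, there is such a game in which, with positive probability, the average payoffs of $d$ players instead follow that flow approximately forever. With fourteen players the question is undecidable. From any Turing machine we compute a game in which, for all sufficiently small noise, the players cooperate with probability one if the machine halts, and fail to do so with positive probability if it does not.

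**Keywords.** aspiration, common interest, cooperation, mean dynamics, satisficing behavior, stochastic approximation, undecidability

## 1 Introduction

A satisficing player, in the sense of Simon (1955), keeps an action as long as it pays what he has come to expect. He needs no model of the game and need not observe the other players. The central claim of the literature on aspiration learning is that players this simple can learn to cooperate. The present paper asks whether one can characterize the games in which they do.

We adopt the model of Cho and Matsui (2005, CM), in which the aspiration level is the average of past payoffs and the decision to switch is subject to a small error. CM analyze symmetric 2×2 games by dividing the space of aspirations into boxes and drawing the mean dynamics in each. They close by suggesting that the method extends to larger games, at the cost of more boxes.

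We examine this program where it has the best chance of success, in games in which one action profile is strictly best for every player (cf. Aumann and Sorin (1989)). There is no conflict over which outcome to select and no gain from deviating. We obtain three results, all for small noise.

First, two players learn to cooperate in every such game, whatever the number of actions (Theorem 5.1).

Second, this fails with three players, even in a 2×2×2 game. Moreover, the dynamics that replace cooperation are essentially unrestricted. In a suitable game with $d+1$ players, with positive probability, the average payoffs of $d$ of them approximately follow any prescribed Lipschitz flow on a bounded trapping region in $\mathbb R^d$ (Theorem 5.4). In particular, average payoffs need not converge.

Third, and this is the main result, *no algorithm decides whether cooperation is learned in a fourteen-player game of common interest* (Theorem 5.5). Hence no checkable condition on payoffs is both necessary and sufficient, although the mean dynamics in each box remain as simple as in CM.

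Two ideas drive the last result. The first is that the mean dynamics of satisficing players can reproduce any differential equation that heads for a fixed rational target within each box of a finite rational grid, with an error that vanishes with the noise. The second deals with the noise, which must eventually corrupt a long computation. CM observe that an aspiration level creeping up to a payoff is finally pushed across it by perception errors. With noise of size $\epsilon$, this takes about $\log(1/\epsilon)$ units of time in the mean dynamics. We use this delay as a timer that restarts the computation before the errors matter. The same game then performs longer computations as the noise shrinks, and the restarts erase the initial condition.

Earlier work on aspiration learning gives sufficient conditions for efficiency. Pazgal (1997), Karandikar, Mookherjee, Ray, and Vega-Redondo (1998) and Kim (1999) do so under other rules for aspirations or for noise. Chasparis, Arapostathis, and Shamma (2013) treat a class of many-player coordination games with fading-memory aspirations. Arieli and Babichenko (2012) use average payoffs and random redrawing, as we do, and obtain approximate efficiency in generic two-player games played in long blocks. Marden, Young, and Pao (2014) obtain efficiency with many players by giving them additional internal states.

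The closest negative results concern deterministic learning. Andrade, Frongillo, and Piliouras (2021, 2023) show that the replicator dynamics can approximate arbitrary flows, and that reachability from a given initial state is undecidable. Hirota (2026) shows that the size of a basin of attraction can be noncomputable. Our process is random, each player remembers only one number and one action, and the undecidable property is almost sure convergence from every initial profile.

We borrow several tools from the theory of dynamical systems. The box equations are those of Glass and Kauffman (1973), in which Ben-Hur and Siegelmann (2004) simulate memory-bounded Turing machines. The coding of a machine by a piecewise affine map follows Moore (1990) and Koiran, Cosnard, and Garzon (1994). The iteration of a map by two alternating registers follows Branicky (1995). Blondel, Bournez, Koiran, and Tsitsiklis (2001) prove undecidability of global convergence for noiseless maps, and Asarin and Bouajjani (2001) study computation under vanishing perturbations.

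Section 2 sets up the model and Section 3 gives a three-player example. Section 4 collects what we need from stochastic approximation. Section 5 states the results, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model

Consider a finite game with action sets $S_i$, each with at least two elements, and payoff function $u=(u_i)$ on $S=\prod_iS_i$. Let $V$ be the convex hull of $u(S)$. Distances are measured in the maximum norm.

The first profile $s_1$ is arbitrary. The vector of aspiration levels after period $t$ is

$$a_t=\frac1t\sum_{k=1}^tu(s_k)\in V. \tag{2.1}$$

After period $t$, each player $i$ independently *redraws* with probability $q(u_i(s_t)-a_{i,t})$, where

$$q(x)=r\,\Phi(-x/\epsilon). \tag{2.2}$$

A player who redraws chooses uniformly from $S_i$, his current action included. Otherwise he repeats his action. Here $r\in(0,1)$ is a fixed rational number that reflects inertia, and $\epsilon>0$ is the size of the perception error. The distribution function $\Phi$ has a positive, symmetric, log-concave density, as in the logit and probit models. With two actions, the probability $1-q/2$ of repeating an action is a sigmoid function in the sense of CM, with inertia $1-r/2$.

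We have $q(0)=r/2$ and $q(-x)=r-q(x)$. Since $\log\Phi$ is concave, there is $c_\Phi>0$ such that

$$q(x+y)\le e^{-c_\Phi y/\epsilon}q(x)\qquad\forall x,y\ge0. \tag{2.3}$$

The game is of *common interest* if it has a profile $\mathbf C=(C,\dots,C)$ with $u_i(\mathbf C)>u_i(s)$ for all $i$ and all $s\neq\mathbf C$. Let $\Delta$ and $\Delta'$ be the smallest and the largest of these payoff differences. If $a\in V$ puts weight $\alpha$ on profiles other than $\mathbf C$, then every $u_i(\mathbf C)-a_i$ lies in $[\alpha\Delta,\alpha\Delta']$. Hence

$$u_i(\mathbf C)-a_i\ge\frac{\Delta}{\Delta'}\,|u(\mathbf C)-a|\qquad\forall i,\ \forall a\in V. \tag{2.4}$$

For the same reason, $a_t$ is close to $u(\mathbf C)$ exactly when $\mathbf C$ has been played with frequency close to one.

**Definition 2.1** *Cooperation is learned if for every $\rho>0$, all sufficiently small $\epsilon$ and every $s_1$,*
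$$\limsup_{t\to\infty}|a_t-u(\mathbf C)|\le\rho$$
*with probability one. Cooperation fails if there is $\rho>0$ such that for all sufficiently small $\epsilon$ and every $s_1$, with positive probability,*
$$\limsup_{t\to\infty}a_{i,t}\le u_i(\mathbf C)-\rho\qquad\forall i.$$

The first property is the one that CM establish for coordination games. The two properties exclude each other.

If aspirations are frozen at $a$, the profiles form a Markov chain with a positive transition matrix $P(a)$. Let $\sigma_a$ be its invariant distribution, and let $F(a)=\sum_s\sigma_a(s)u(s)$. Under $\sigma_a$, the probability flow into any set of profiles equals the flow out of it. In particular, writing $q_i(s)=q(u_i(s)-a_i)$,

$$\sum_{s:\,s_i=C}\sigma_a(s)q_i(s)=\frac1{|S_i|}\sum_s\sigma_a(s)q_i(s). \tag{2.5}$$

Unless stated otherwise, the constants in $O(\cdot)$ and the positive constants denoted by $c$ may depend on the game, $r$ and $\Phi$, but not on $\epsilon$ or $a$.

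## 3 Example

Let player 0 choose the matrix, player 1 the row and player 2 the column. Payoffs are listed in the order 0, 1, 2.

$$
\begin{array}{c|cc}
s_0=C&C&D\\\hline
C&1,11,11&0,0,10\\
D&0,10,0&0,10,0
\end{array}
\qquad\qquad
\begin{array}{c|cc}
s_0=D&C&D\\\hline
C&0,0,0&0,0,10\\
D&0,10,0&0,0,10
\end{array}
$$

Suppose that $a\in V$ and $a_1,a_2\in[2,8]$. Let $\mathcal D$ consist of the two profiles at which players 1 and 2 both play $C$. The chain can enter $\mathcal D$ only if a player who receives 10 redraws, which has probability at most $q(2)$. From $(D,C,C)$ it leaves $\mathcal D$ with probability at least $r/4$. Thus $\sigma_a(D,C,C)=O(q(2))$.

Player 0 has little at stake, and the chain moves from $\mathbf C$ to $(D,C,C)$ with probability at least $c\,q(1)$. Hence $\sigma_a(\mathbf C)=O(q(2)/q(1))$, which vanishes with $\epsilon$ by (2.3). It takes a larger mistake to start cooperation than to end it.

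On the other six profiles, in the limit, whichever of players 1 and 2 receives 0 redraws with probability $r$, and the other stays. Player 0 redraws with a common probability in $[r/2,r]$. This chain is irreducible, and it is unchanged if we exchange players 1 and 2 together with the two actions of player 0. Therefore $F(a)\to(0,5,5)$ uniformly.

For small $\epsilon$, the expected motion $F(a)-a$ thus points into the set $\{a\in V:a_0<1/2,\ 2<a_1,a_2<8\}$. By Lemma 4.2 below, cooperation fails.

Player 0 acts here as a random device that decides whose turn it is to be dissatisfied. He has the same role in the general construction.

## 4 Stochastic approximation

Fix the game and $\epsilon$. The *mean dynamics* are

$$\dot a=F(a)-a. \tag{4.6}$$

The function $F$ is continuously differentiable with values in $V$, so the flow $\varphi$ of (4.6) maps $V$ into itself in forward time. The set $\mathcal A=\bigcap_{h\ge0}\varphi_h(V)$ is compact, and $\varphi_h(\mathcal A)=\mathcal A$. A solution in $\mathcal A$ is bounded for all real times, and therefore satisfies

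$$a(\tau)=\int_0^\infty e^{-h}F(a(\tau-h))\,dh. \tag{4.7}$$

Let $\tau_t=\sum_{k\le t}1/k$, and let $\bar a(\cdot)$ be the linear interpolation with $\bar a(\tau_t)=a_t$. The next two lemmas are standard (Kushner and Yin (1997), Benaïm (1999)).

**Lemma 4.1** *For all $T,\zeta>0$, the probability that*
$$\sup_{\tau\ge\tau_t}\ \sup_{0\le h\le T}|\bar a(\tau+h)-\varphi_h(\bar a(\tau))|\ge\zeta,$$
*conditional on the history up to period $t$, tends to 0 as $t\to\infty$, uniformly over histories.*

**Lemma 4.2** [1] *With probability one, $\operatorname{dist}(a_t,\mathcal A)\to0$.*

[2] *Let $\mathcal O$ be nonempty and relatively open in $V$. Suppose that for each $a\in\overline{\mathcal O}$ there is $h\ge1$ with $\varphi_h(a)\in\mathcal O$. Then, for every $s_1$, with positive probability $\operatorname{dist}(a_t,\mathcal O^+)\to0$, where $\mathcal O^+=\bigcup_{h\ge0}\varphi_h(\overline{\mathcal O})$.*

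*Proof.* See Appendix A.

## 5 Analysis

### 5.1 Two players

The example needs two players who block each other and a third who breaks up cooperation. Two players cannot fill all these roles.

**Theorem 5.1** *Cooperation is learned in every two-player game of common interest.*

*Proof.* Fix $\rho>0$, and let $g_i=u_i(\mathbf C)-a_i$. Consider $a\in V$ with $g_1\ge g_2$ and $g_1\ge\rho$. By (2.4), $g_2\ge\zeta:=\min\{\Delta,\rho\Delta/\Delta'\}$.

The flow out of $\mathbf C$ is at most $2q(g_2)$. At any other profile, player 2 redraws with probability at least $q(g_2-\zeta)\ge e^{c_\Phi\zeta/\epsilon}q(g_2)$. If player 1 is playing $C$, such a redraw leads to $\mathbf C$ with probability at least $(1-r)/|S_2|$. Comparing the two flows, the profiles other than $\mathbf C$ at which player 1 plays $C$ have total probability $O(e^{-c/\epsilon})$.

Since also $q_1(\mathbf C)=O(e^{-c/\epsilon})$, (2.5) gives $\sum_s\sigma_a(s)q_1(s)=O(e^{-c/\epsilon})$. But $q_1(s)\ge r\Phi(-1)$ whenever $u_1(s)\le a_1+\epsilon$. Such profiles therefore have probability $O(e^{-c/\epsilon})$, and

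$$\dot a_1=\sum_s\sigma_a(s)(u_1(s)-a_1)\ge\epsilon/2$$

for small $\epsilon$. The same holds with the players exchanged. Thus $\max\{g_1,g_2\}$ falls at rate at least $\epsilon/2$ whenever it is at least $\rho$, so $\mathcal A$ lies within $\rho$ of $u(\mathbf C)$. Apply Lemma 4.2 [1]. *Q.E.D.*

### 5.2 Threshold systems

**Definition 5.2** *A threshold system in $\mathbb R^d$ consists of a finite set of rational thresholds for each coordinate, and a focal point $f(B)\in\mathbb Q^d$ for each of the open boxes $B$ into which the thresholds divide $\mathbb R^d$.*

The associated equation is $\dot z=f(B)-z$ for $z\in B$. Noise blurs the walls between boxes. Put

$$\delta=\epsilon^{2/3},$$

and call $B$ *near* $z$ if $\operatorname{dist}(z,B)<\delta$. A *mixture at $z$* is a convex combination $\sum_B\omega_Bf(B)$ over the boxes near $z$ in which $\omega_B\ge c$ whenever $\operatorname{dist}(z,B)\le\epsilon$.

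The next result embeds any threshold system in a game. The players are $0,1,\dots,d$. We write $a=(a_0,z)$ and $F=(F_0,F_z)$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

**Proposition 5.3** *Let $d\ge2$, let $f$ be a threshold system in $\mathbb R^d$, and let $H\ge\max_B|f(B)|$ and $b\ge3$ be integers. From these data and $r$ one can compute a game of common interest with rational payoffs and $u(\mathbf C)=(1,U\mathbf 1)$, $U\ge b+1$, with the following property. There is $\underline a\in(0,1/8)$ such that, with*
$$\mathcal X=V\cap\big([\underline a,\tfrac14]\times[-H-1,b-2]^d\big),\qquad\mathcal Z=\{a\in V:\min_jz_j>b\},$$
*the statements below hold for every $\Phi$ and all sufficiently small $\epsilon$.*

[1] *On $\mathcal X$, we have $\underline a<F_0<1/4$, and $F_z$ is within $\epsilon^2$ of a mixture at $z$. Moreover, $\{2\underline a\}\times[-H-1,b-2]^d\subset\mathcal X$.*

[2] *$\mathcal Z$ is forward invariant. For each $\rho>0$ and all sufficiently small $\epsilon$, if $\mathcal A\subset\mathcal Z$ then $\mathcal A$ lies within $\rho$ of $u(\mathbf C)$.*

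[3] *On $\mathcal A\setminus\mathcal Z$, we have $\underline a\le a_0\le1/4$ and $\min_jz_j\ge-H-1$. There, $F_z=\lambda U\mathbf 1+(1-\lambda)G$, where $\lambda=\sigma_a(\mathbf C)$ and $G$ is within $1/10$ of a mixture at $z$.*

*Proof.* See Appendix B.

The number $b$ is what a player receives by holding out when another attempts cooperation. While aspirations are well below $b$, cooperation is blocked as in Section 3, and they follow the threshold system. Once they all exceed $b$, they rise toward $u(\mathbf C)$.

The construction rests on a simple observation. A payoff far above the aspiration level affects behavior only by being satisfactory, so its exact size is a free parameter on which $F$ depends linearly. We supply one such parameter per player and box, and solve a linear system.

### 5.3 Three or more players

Let $v$ be a Lipschitz vector field on $\mathbb R^d$ with flow $\psi$. A *trapping region* is a nonempty bounded open set $Q$ with $\psi_h(\overline Q)\subset Q$ for all $h>0$. Write $a_t=(a_{0,t},z_t)$, and let $\bar z$ be the interpolation of $z_t$.

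**Theorem 5.4** *Let $d\ge2$, let $Q$ be a trapping region of $v$, and let $\rho,T>0$. There is a game of common interest with $d+1$ players in which cooperation fails and the following holds. For all sufficiently small $\epsilon$ and every $s_1$, with positive probability,*
$$\limsup_{t\to\infty}\operatorname{dist}(z_t,Q)\le\rho\quad\text{and}\quad\limsup_{\tau\to\infty}\sup_{0\le h\le T}|\bar z(\tau+h)-\psi_h(\bar z(\tau))|\le\rho.$$

*Proof.* See Appendix C.

For instance, let $Q$ be a thin trapping annulus around an attracting cycle in the plane, and take $\rho$ small. Then, with positive probability, the average payoffs in a three-player game of common interest never converge.

### 5.4 Fourteen players

**Theorem 5.5** *There is an algorithm that assigns to each Turing machine a fourteen-player game of common interest with rational payoffs such that, for every $\Phi$ as in Section 2:*

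[1] *if the machine halts on the blank tape, cooperation is learned;*

[2] *if it does not halt on the blank tape, cooperation fails.*

*Consequently, for any fixed $r$ and $\Phi$, it is undecidable whether cooperation is learned in a given fourteen-player game of common interest with rational payoffs.*

*Proof.* See Appendix D.

Besides player 0, eight players hold the configuration of the machine in their aspirations, two form a clock, two form the timer, and one serves as an alarm. A step of the machine takes $\log16$ units of time, multiplies existing errors by at most 4, and adds an error of order $\epsilon^{2/3}$. The timer restarts the machine after at most $\log(1/\epsilon)+O(1)$ units of time. By then the error is of order at most $\epsilon^{-1/2}\epsilon^{2/3}=\epsilon^{1/6}$.

Thus a properly started run never reports a false halt, while the length of a run grows without bound as $\epsilon\to0$. If the machine halts, the alarm lifts the aspirations of players $1,\dots,13$ above $b$.

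## 6 Conclusion

The coordination result of CM extends to all two-player games of common interest, but not to three players. With fourteen players, the games in which it holds cannot be recognized by any algorithm.

The negative results have limits. Failure occurs with positive probability, which we have not bounded from below. The games of Theorems 5.4 and 5.5 are specially constructed, and one player has much smaller stakes than the others, so the theorems say nothing about typical games. Finally, we do not know the least number of players for which the problem is undecidable. By Theorems 5.1 and 5.5, it lies between three and fourteen.

## A Proofs of Lemmas 4.1 and 4.2

Since $P(a)$ is positive and continuously differentiable, the Poisson equation $g(a,\cdot)-P(a)g(a,\cdot)=u-F(a)$ has a solution that is bounded and Lipschitz in $a\in V$. Put $k(a,\cdot)=P(a)g(a,\cdot)$. Then $a_{t+1}-a_t=(F(a_t)-a_t+e_{t+1})/(t+1)$, where

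$$
\begin{aligned}
e_{t+1}={}&[g(a_t,s_{t+1})-k(a_t,s_t)]+[k(a_t,s_t)-k(a_{t+1},s_{t+1})]\\
&+[k(a_{t+1},s_{t+1})-k(a_t,s_{t+1})].
\end{aligned}
$$

Consider the partial sums of $e_l/l$ over $l>t$. The second bracket contributes $O(1/t)$ by summation by parts, and so does the third by the Lipschitz property. The first contributes a martingale with variance $O(1/t)$. By Doob's inequality, the supremum of the partial sums tends to 0 in conditional probability, uniformly over histories. Gronwall's inequality gives Lemma 4.1.

It follows that, almost surely, the supremum in Lemma 4.1 tends to 0 for every $T$. Since $\varphi_T(V)$ decreases to $\mathcal A$, this proves Lemma 4.2 [1].

For [2], compactness gives $T$ and $\zeta>0$ such that each $a\in\overline{\mathcal O}$ has some $h\in[1,T]$ for which all points of $V$ within $\zeta$ of $\varphi_h(a)$ lie in $\mathcal O$. Every finite continuation of $s_1$ has positive probability, so $\Pr(a_t\in\mathcal O)>0$ for all large $t$. By Lemma 4.1, with positive probability $\bar a$ thereafter returns to $\mathcal O$ forever, at intervals of length between 1 and $T$. The approximation error between returns tends to 0 almost surely, which proves [2].

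## B Proof of Proposition 5.3

### B.1 The game

Put $R=b+2H+1$. For each coordinate $j$, add one threshold exceeding $R+1$ and all its other thresholds. List the resulting thresholds as $\theta_{j1}<\dots<\theta_{jn_j}$. The original boxes are indexed by vectors $m$ with $0\le m_j\le n_j-1$, where $m_j$ is the number of thresholds below the box in coordinate $j$.

Player 0 has $2d+1$ actions: $C$, and $\mathrm{test}_j$ and $\mathrm{shake}_j$ for $j=1,\dots,d$. Player $j\ge1$ has the action $C$ and $N$ identical copies of each *label* $k_j\in\{1,\dots,n_j\}$. A player $j\ge1$ who plays $C$ is a *volunteer*. Payoffs are as follows.

- At $\mathbf C$, they are $(1,U\mathbf 1)$.
- At any other profile with a volunteer, player 0 receives $1/2$, each volunteer receives $-(2d-1)M$, and every other player receives $b$.
- At a profile with no volunteer and labels $k=(k_1,\dots,k_d)$, player 0 receives 0, and player $j\ge1$ receives

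$$
u_j=\begin{cases}
\theta_{jk_j}&\text{if }s_0=\mathrm{test}_j,\\
-(2d-1)M&\text{if }s_0=\mathrm{shake}_j,\\
M+\beta_j(k)&\text{if }s_0=C,\\
M&\text{otherwise.}
\end{cases}\tag{B.8}
$$

The terms in $M$ in (B.8) average to zero when $s_0$ is uniform. We choose $M,U,N$ and $\beta$ in B.3.

We use two standard facts about finite chains. First, an invariant distribution conditioned on a subset is invariant for the chain *censored* to that subset, that is, observed only while in it. Second, suppose that $P^l(s,s^*)\ge\alpha$ for some $s^*$ and all $s$, and that each row of $P'$ is within $\eta$ of that of $P$ in total variation. Then their invariant distributions differ by at most $l\eta/\alpha$. We call this the *perturbation bound*.

### B.2 The plain chain

Given numbers $y_{jk}\in[0,1]$, define the *plain chain* on pairs $(s_0,k)$ as follows. Player 0 redraws with probability $r$. Player $j$ draws a uniform label with probability $r$ if $s_0=\mathrm{shake}_j$, with probability $ry_{jk_j}$ if $s_0=\mathrm{test}_j$, and never otherwise.

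By shaking the players in turn, the chain reaches any given state in $d+1$ steps with probability at least $(r/(2d+1))^{d+1}\prod_j(r/n_j)$. So the perturbation bound applies uniformly in $y$.

Let $\mu$ be the invariant distribution. The pair $(s_0,k_j)$ is itself a Markov chain. Let $\mu_j$ be its invariant distribution, $\pi_j$ the marginal of $\mu_j$ on $k_j$, and $r_j$ the stationary frequency of redraws by $j$. These depend only on $(y_{jk})_k$.

*Pattern $l$* for player $j$ means that $y_{jk}=1$ for $k\le l$ and $y_{jk}=0$ for $k>l$. We mark the corresponding objects by a superscript $l$. By symmetry, $\mu_j^0$ and $\mu_j^{n_j}$ are both uniform.

**Lemma B.1** (i) *If $s_0\in\{\mathrm{test}_i,\mathrm{shake}_i\}$, then $\mu(s_0,k)=\mu_i(s_0,k_i)\prod_{j\ne i}\pi_j(k_j)$. Also, $\mu(C,k)=\prod_j\pi_j(k_j)/(2d+1)$.*

(ii) *Suppose that $y_{jk}=1$ for $k<l$, $y_{jl}=y$, and $y_{jk}=0$ for $k>l$. Then*
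$$(\mu_j,r_j)=(1-t)(\mu_j^{l-1},r_j^{l-1})+t(\mu_j^l,r_j^l),\qquad t=\frac{yT_1}{(1-y)T_0+yT_1},$$
*where $T_0,T_1>0$ do not depend on $y$.*

(iii) *The vectors $\pi_j^0,\dots,\pi_j^{n_j-1}$ form a basis of $\mathbb R^{n_j}$.*

*Proof.* (i) Observe the labels just after each redraw by player 0. Whether he redraws is independent of the state and of the other players' moves, so at these dates $k_j$ has stationary law $\pi_j$. The observed labels form a chain whose transition matrix is the average of matrices $K_{s_0}$, one for each action that player 0 may hold until his next redraw. Here $K_C$ is the identity, and $K_{\mathrm{test}_j}$ and $K_{\mathrm{shake}_j}$ act on coordinate $j$ alone. Thus $\pi_j$ is invariant for $(K_{\mathrm{test}_j}+K_{\mathrm{shake}_j})/2$, and the product of the $\pi_j$ is invariant for the observed chain. The newly drawn $s_0$ is independent of the labels, and until the next redraw only the player it names can move. This gives the formulas.

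(ii) The transition from $(\mathrm{test}_j,l)$ is a lottery, with weights $1-y$ and $y$, between the transitions under patterns $l-1$ and $l$. All other transitions are the same under the two patterns. The expected numbers of visits and of redraws in an excursion from this state are therefore affine in $y$. Divide them by the expected length $(1-y)T_0+yT_1$ of the excursion.

(iii) By symmetry, $\pi_j^l$ is constant on $\{1,\dots,l\}$ and on its complement. For $0<l<n_j$ it is not uniform, because $K_{\mathrm{shake}_j}$ preserves the uniform law while $K_{\mathrm{test}_j}$ strictly lowers the mass of $\{1,\dots,l\}$. So the span contains the indicator of $\{1,\dots,l\}$ for every $l=1,\dots,n_j$. *Q.E.D.*

### B.3 Choice of the parameters

Define the *limit chain* on profiles with at most one volunteer. With no volunteer, it moves like the plain chain, except that player $j$ draws from all of $S_j$. With one volunteer, he redraws with probability $r$ and nobody else redraws.

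If we identify copies of labels and censor this chain to profiles without volunteers, we obtain exactly the plain chain. Each redraw by $i$ in the plain chain corresponds to $\nu_i=1/(rNn_i)$ expected periods as a volunteer. Let $u^{(i)}$ be the payoff vector when $i$ is the only volunteer. The mean payoff of player $j\ge1$ in the limit chain is then

$$F^*_j=\frac{E_\mu u_j+\sum_i\nu_ir_iu_j^{(i)}}{1+\sum_i\nu_ir_i}. \tag{B.9}$$

We require that $F^*=f(m)$ when each player $i$ has pattern $m_i$. That is, for every box $m$ and every $j$,

$$
\frac1{2d+1}\sum_k\beta_j(k)\prod_i\pi_i^{m_i}(k_i)
=f_j(m)-\sum_l\mu_j^{m_j}(\mathrm{test}_j,l)\,\theta_{jl}
+\sum_i\nu_ir_i^{m_i}\big(f_j(m)-u_j^{(i)}\big). \tag{B.10}
$$

By Lemma B.1 (iii), the matrix on the left is a multiple of a tensor product of invertible matrices. So (B.10) has a unique solution $\beta$, which is rational.

Let $\beta^\infty$ be the solution when the last sum is dropped. It depends on neither $M$ nor $N$. Choose an integer $J\ge2+\max\{|\beta^\infty|,|\theta|\}$, and set

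$$L=R+2J,\qquad M=4L,\qquad U=8L.$$

Finally, take $N$ so large that $|\beta|\le J-1$, that $d/(rN)\le1/16$, and that each term written $O(M/N)$ below is at most $1/40$. The constants in these terms are computable from $r$, $d$ and the $n_j$. Hence the game is computable and does not depend on $\Phi$. It is of common interest, and $-(2d-1)M$ is the lowest payoff of each player $j\ge1$.

Given $z$, set $y_{jk}=\Phi((z_j-\theta_{jk})/\epsilon)$ if $|z_j-\theta_{jk}|<\delta$. Otherwise round this number to 0 or 1, which changes it by $o(\epsilon^2)$ by (2.3). For small $\epsilon$, at most one $y_{jk}$ per player is left unrounded.

By Lemma B.1 (i), the numerator and denominator of (B.9) are affine in each $(\mu_i,r_i)$ separately. Applying (ii) in each coordinate, we obtain:

$$|z|\le R\quad\Longrightarrow\quad F^*\text{ is a mixture at }z. \tag{B.11}$$

Indeed, the weight of a box is a product of factors $t$ or $1-t$, multiplied by a ratio of denominators that is at least $1/(1+d/r)$. For a box within $\epsilon$ of $z$, the corresponding numbers $y$ or $1-y$ are at least $\Phi(-1)$. The weights are measurable in $z$.

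For arbitrary $z$, the same argument makes $E_\mu u_j$ a convex combination of its values at pure patterns. Since $\mu_i^{n_i}=\mu_i^0$, (B.9) and (B.10) give

$$|E_\mu u_j|\le H+O(M/N),\qquad|E_\mu u_j-F_j^*|=O(M/N). \tag{B.12}$$

### B.4 Estimates for the actual chain

Let $a\in V$ and $\lambda=\sigma_a(\mathbf C)$. Let $G$ be the mean payoff of players $1,\dots,d$ conditional on $s\ne\mathbf C$, so that $F_z=\lambda U\mathbf 1+(1-\lambda)G$. Let $\mathcal W$ be the set of profiles other than $\mathbf C$ with a volunteer.

A player who receives his lowest payoff redraws with probability at least $r/2$. Hence (2.5) gives

$$\tfrac r2\,\sigma_a(s_j=C,\ s\ne\mathbf C)+\lambda q_j(\mathbf C)\le\tfrac1N\big(1-\lambda+\lambda q_j(\mathbf C)\big).$$

It follows that $\sigma_a(\mathcal W)\le2d(1-\lambda)/(rN)$ and $F_0\le\lambda+1/16$.

Censor the chain to profiles without volunteers. Its rows are within $d/N$ of those of the chain $\tilde P$ in which players $j\ge1$ draw only labels. Under $\tilde P$, player 0 redraws with the constant probability $q(-a_0)\ge r/2$. So, conditional on there being no volunteer, $s_0$ is within $2d/(rN)$ of uniform. By (B.8),

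$$|G|\le J-1+O(M/N)\le J\qquad\forall a\in V. \tag{B.13}$$

From a profile without volunteers, a volunteer appears within two steps with probability bounded below independently of $a$, $\epsilon$ and $\Phi$: player 0 draws $\mathrm{shake}_1$, and then player 1 draws $C$. Thus we can fix $\underline a\in(0,1/8)$ with $F_0\ge2\underline a$ on $V$.

Fix a label vector $k$. The simplex with vertices $M\mathbf 1+\beta(k)$ and $M\mathbf 1-2dMe_j$, $j=1,\dots,d$, contains $[-L,L]^d$. To see this, note that the barycentric coordinates of $z$ are

$$\alpha_0=\frac{dM+\sum_jz_j}{2dM+\sum_j\beta_j(k)}\in(0,1),\qquad\alpha_j=\frac{M+\alpha_0\beta_j(k)-z_j}{2dM}>0.$$

So $\{0\}\times[-L,L]^d\subset V$. Mixing with $u(\mathbf C)$, and lowering $\underline a$ if necessary, we get $\{2\underline a\}\times[-R,R]^d\subset V$.

Let $\mathcal Y=\{a\in V:\underline a\le a_0\le1/4,\ |z|\le L\}$. On $\mathcal Y$, the payoffs $M$ and $M+\beta_j(k)$ exceed $z_j$ by at least 2, and the lowest payoff falls short of $z_j$ by at least 2. Hence $\tilde P$ is within $o(\epsilon^2)$ of the plain chain. The perturbation bound gives

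$$|G_j-E_\mu u_j|\le O(M/N)+o(1)\qquad\forall a\in\mathcal Y. \tag{B.14}$$

### B.5 Proof of the proposition

[1] Let $a\in\mathcal X\subset\mathcal Y$, and let $\mathcal D$ be the set of profiles with at least two volunteers. Outside $\mathcal D$, at most one player $j\ge1$ receives less than $b$, and he is the volunteer if there is one. So entering $\mathcal D$ requires a redraw by a player whose payoff exceeds his aspiration by at least 2. The flow into $\mathcal D$ is thus at most $d\,q(2)$.

From $\mathcal D\setminus\{\mathbf C\}$, the chain leaves $\mathcal D$ with probability at least $c$, since all volunteers may draw labels while the others stay. From $\mathbf C$, it moves to $\mathcal D\setminus\{\mathbf C\}$ with probability at least $c\,q(1)$, through a redraw by player 0. Hence $\sigma_a(\mathcal D)=O(q(2)/q(1))=o(\epsilon^2)$.

Outside $\mathcal D$, the transition probabilities are within $o(\epsilon^2)$ of those of the limit chain. For player 0, this uses $\underline a\le a_0\le1/4$. The limit chain reaches a given profile without volunteers in $d+2$ steps with probability at least $c$. So the perturbation bound gives $F_z=F^*+o(\epsilon^2)$. Now use (B.11). The other claims of [1] follow from B.4.

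[2] Let $a\in V$ with $\min_jz_j\ge b$. At profiles in $\mathcal W$, every player $j\ge1$ now redraws with probability at least $r/2$. From any $s\ne\mathbf C$, the chain reaches $\mathbf C$ within four steps with probability at least $c$, as follows.

1. Any volunteers draw labels.
2. Player 0 draws $\mathrm{shake}_1$.
3. Players 0 and 1 draw $C$.
4. The remaining players draw $C$.

Since the flow into $\mathbf C$ equals the flow out, $c(1-\lambda)\le4\sum_iq_i(\mathbf C)$. By (2.3) and (2.4), for small $\epsilon$,

$$|a-u(\mathbf C)|\ge\rho\quad\Longrightarrow\quad|F(a)-u(\mathbf C)|\le\rho/2.$$

With $\rho=1$, this shows that $F_j>b$ for all $j\ge1$ when $\min_jz_j=b$. So $\mathcal Z$ is forward invariant. For general $\rho$, it shows that within $\mathcal Z$ the distance to $u(\mathbf C)$ falls at rate at least $\rho/2$ while it is at least $\rho$. Since $\mathcal A$ is invariant, [2] follows.

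[3] For a solution in $\mathcal A$, put $\chi(\tau)=\int_0^\infty e^{-h}\lambda(a(\tau-h))\,dh$. By (4.7) and B.4,

$$2\underline a\le a_0\le\chi+\tfrac1{16},\qquad|z_j-\chi U|\le J\quad\forall j.$$

Outside $\mathcal Z$, some $z_j$ is at most $b$, so $\chi U\le b+J$. Hence $\chi\le1/8$ and $-J\le z_j\le b+2J$ for all $j$. Thus $\mathcal A\setminus\mathcal Z\subset\mathcal Y$, and there $|G|\le H+1/10$ by (B.12) and (B.14).

By [2], the whole past of a point of $\mathcal A\setminus\mathcal Z$ lies in $\mathcal A\setminus\mathcal Z$. We may therefore repeat the estimate with $H+1/10$ in place of $J$, obtaining $-H-1\le z_j\le R$. Now (B.11), (B.12) and (B.14) give [3]. *Q.E.D.*

## C Proof of Theorem 5.4

We may assume that $T\ge1$, that $\rho<1$, and that $\rho$ is less than the distance from $\psi_1(\overline Q)$ to the complement of $Q$. Let $Q'$ be the closed 1-neighborhood of $Q$.

Given $\eta>0$, choose a threshold system with a grid so fine that, for small $\epsilon$, $|f(B)-z-v(z)|\le\eta$ whenever $z\in Q'$ and $B$ is near $z$. Apply Proposition 5.3 with $H$ and $b$ so large that $Q'\subset[-H-1,b-2]^d$. Let

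$$\mathcal O=\{a\in V:\underline a<a_0<1/4,\ z\in Q\},$$

which is nonempty by part [1].

Consider a solution starting in $\overline{\mathcal O}$. As long as $z\in Q'$, part [1] keeps $a_0$ in $(\underline a,1/4)$ at positive times and gives $|\dot z-v(z)|\le2\eta$. If $\eta$ is small enough in terms of $\rho$, $T$ and the Lipschitz constant of $v$, Gronwall's inequality yields $|z(\tau+h)-\psi_h(z(\tau))|\le\rho$ for $0\le h\le T$.

So $z$ stays within $\rho$ of $Q$ up to time 1, when the solution is in $\mathcal O$ again. By induction, these estimates hold for all $\tau\ge0$, and $\mathcal O^+\subset\mathcal X$. The theorem follows from Lemma 4.2 [2], Lemma 4.1 and the continuity of the two flows. *Q.E.D.*

## D Proof of Theorem 5.5

### D.1 Coding the machine

We may assume that the machine has a two-sided tape with symbols 0 (blank) and 1, and moves its head at every step. Number its working states $0,1,\dots$, with 0 the initial state, and give the halting state the number $-2$. A configuration with state $i$ and tape $(t_k)_{k\in\mathbb Z}$, indexed so that the head is at 0, has the *code*

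$$\Big(i+\sum_{k\ge1}2t_{-k}4^{-k},\ \sum_{k\ge1}2t_{k-1}4^{-k}\Big)\in\mathbb R^2.$$

Each sum lies in $[0,\frac16]\cup[\frac12,\frac23]$. So both coordinates are at least $1/6$ away from $\frac13+\frac12\mathbb Z$, and the square of this grid that contains the code determines $i$, $t_{-1}$ and $t_0$.

Call the two sums $\ell$ and $\ell'$. Writing $t'$ and moving right replaces them by $\ell/4+t'/2$ and $4\ell'-2t_0$. Writing $t'$ and moving left replaces them by $4\ell-2t_{-1}$ and $\ell'/4+t_{-1}/2+(t'-t_0)/8$.

One step is therefore given by a map $g$ that is affine on each of finitely many squares, with slope 4 or $1/4$ in each coordinate. Elsewhere put $g(x)=x/4$. Then

$$g_j(4x)=\mu x_j+\gamma,\qquad\mu\in\{1,16\},\quad\gamma\in\mathbb Q, \tag{D.15}$$

where $(\mu,\gamma)$ depends on $j$ and on the position of $x_1$ and $x_2$ relative to finitely many rational thresholds.

Let $x^{(m)}$ be the code after $m$ steps, so that $x^{(0)}=0$. Its first coordinate is nonnegative before the machine halts, and is at most $-4/3$ when it halts.

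Choose an integer $A\ge2$ such that all codes have norm at most $A-1$, and an integer $A'\ge16A+\max|\gamma|+1$. Put

$$K=(2A'+1)(1+40A),\qquad b=20K,\qquad H=b+1.$$

### D.2 The threshold system

There are thirteen coordinates:

- the *timer* $(X,Y)$;
- the *clock* $\xi=(\xi_1,\xi_2)$;
- the *registers* $x_j$ and $v_j^\mu$, for $j=1,2$ and $\mu\in\{\frac14,1,16\}$;
- the *alarm* $w$.

Write $y_j=v_j^1+x_j$. The coordinate $v_j^\mu$ is meant to equal $y_j-\mu x_j$.

In boxes with $w>2/3$, the focal point is $H\mathbf 1$. The rest of the definition concerns boxes with $w<2/3$. Define $\Omega$ on the four quadrants of the plane by

$$\Omega(+,+)=(-1,2),\quad\Omega(-,+)=(-2,-1),\quad\Omega(-,-)=(1,-2),\quad\Omega(+,-)=(2,1).$$

The timer has focal value $\Omega(X,Y)$, except in the quadrant $(+,+)$, where its focal value is $(0,1)$. The alarm has focal value 1 if

$$w>\tfrac13,\quad\text{or}\quad x_1<-\tfrac16,\quad\text{or}\quad\max\{|X|,|Y|\}<\tfrac14, \tag{D.16}$$

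and 0 otherwise. The remaining focal values are in the table, where $(\mu,\gamma)$ is given by (D.15).

| Mode | Condition | $\xi$ | $x_j$ | $y_j$ |
|---|---|---|---|---|
| reset | $X<0$ or $Y<0$ | $-K(\operatorname{sgn}\xi_1,\operatorname{sgn}(\xi_2+1))$ | $-K\operatorname{sgn}x_j$ | $-K\operatorname{sgn}v_j^1$ |
| compute | $X,Y>0$, $\xi_1>0$ | $\Omega(\xi)$ | $0$ | $-K\operatorname{sgn}(v_j^\mu-\gamma)$ |
| copy | $X,Y>0$, $\xi_1<0$ | $\Omega(\xi)$ | $K\operatorname{sgn}v_j^{1/4}$ | $0$ |

The focal value of each $v_j^\mu$ is that of $y_j$ minus $\mu$ times that of $x_j$. Thus all focal values in boxes with $w<2/3$ are at most $17K$ in absolute value.

Proposition 5.3, with these $b$ and $H$, produces the fourteen-player game.

### D.3 Lemmata

Call a solution of (4.6) *regular* while it lies in $\mathcal X$ and has $w\le1/2$. It then satisfies

$$\dot z=\sum_B\omega_Bf(B)-z+e,\qquad|e|\le\epsilon^2,$$

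and all near boxes have $w<2/3$. The lemmas below describe a solution for as long as it is regular, for small $\epsilon$.

The quantity $D=v_j^\mu-y_j+\mu x_j$ satisfies $\dot D=-D+O(\epsilon^2)$. Hence the bounds

$$|\xi|,|x|,|y|\le K+1,\qquad|v_j^\mu-y_j+\mu x_j|\le\delta\quad\forall j,\mu \tag{D.17}$$

persist once they hold, and are strict at all later times. By (4.7), they hold along any solution in $\mathcal A$ that is regular at all times. We assume (D.17) in Lemmas D.2 and D.3.

A direct calculation shows that $\dot\xi=\Omega(\xi)-\xi$ turns counterclockwise. It carries the point at distance $n$ from the origin on one half-axis to the next half-axis, arriving

$$\text{at distance }\frac{2n}{n+1}\text{ after time }\log(n+1). \tag{D.18}$$

A *run* is an interval that starts when $Y$ rises through $-\delta$ with $X>0$, and ends when $X$ next falls to $-\delta$. Put $E=|X|+|Y|$.

**Lemma D.1** *Suppose that $E(0)\in[1/5,6]$. Then the timer keeps turning counterclockwise, and $E(\tau)=1+(E(0)-1)e^{-\tau}+O(\delta)$. Each run that starts with $|E-1|\le1/10$ has the following properties.*

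(i) *Its length is between $\frac12\log(1/\epsilon)$ and $\log(1/\epsilon)+O(1)$.*

(ii) *The total weight of reset boxes, integrated over the run, is $O(\delta)$.*

(iii) *It ends with $(X,Y)=(0,1)+o(1)$. The next run starts $\log8+o(1)$ later, and only reset boxes are near in between.*

*Proof.* We argue while $E\ge1/10$; the formula for $E$ then shows that this persists. At distance at least $\delta$ from both axes, the timer heads for the focal value of its quadrant up to an error $\epsilon^2$, and $\dot E=1-E+O(\epsilon^2)$.

Consider the strips of width $2\delta$ around the four half-axes. Except on the positive $Y$-axis, both adjacent focal values push the timer across the strip counterclockwise at speed at least $1/2$. These three strips are crossed in time $O(\delta)$.

In the remaining strip, let $W$ be the total weight of the boxes with $X<0$. Then

$$\dot X=-2W-X+O(\epsilon^2),\qquad\dot Y=1-2W-Y+O(\epsilon^2).$$

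While $X\ge\epsilon$, we have $\dot X\le-(1-\epsilon)X$. Once $X\le\epsilon$, some box with $X<0$ is within $\epsilon$, so $W\ge c$. Then $X$ reaches $-\delta$ in a further time $O(\delta)$. Integrating the first equation over the passage gives $\int W=O(\delta)$. By the second equation, $E$ departs from a solution of $\dot E=1-E$ by only $O(\delta)$ in this strip too.

The times between successive strips are bounded below, so the discounted errors sum to $O(\delta)$. This proves the formula for $E$. The estimates for the strips also give (ii) and the upper bound in (i). For the lower bound, $\dot X=-X+O(\epsilon^2)$ in the first quadrant, so $X$ needs time $\frac23\log(1/\epsilon)-O(1)$ to reach $\delta$. Finally, (iii) follows from (i), the formula for $E$, and (D.18). *Q.E.D.*

**Lemma D.2** *While only reset boxes are near, $x_1$ increases whenever $x_1\le-\delta$. After $\log5$ units of time in such an interval, and until its end, $|x|$, $|y|$ and $|\xi-(0,-1)|$ are at most $3\delta$.*

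*Proof.* Each of $x_j$ and $\xi_j$, when at least $\delta$ from its target, has focal value $\pm K$ in the direction of the target. By (D.17), it comes within $\delta$ of the target in time at most $\log\frac{2K+1}{K-1}+o(1)<\log2.1$, and it stays there. From then on, $|y_j|\ge3\delta$ implies that $v_j^1$ has the sign of $y_j$ and size at least $2\delta$. So the same argument applies to $y_j$. Finally, $2\log2.1<\log5$. *Q.E.D.*

**Lemma D.3** *Consider a run as in Lemma D.1 that starts with $|x|,|y|,|\xi-(0,-1)|\le3\delta$. It splits into alternating compute and copy phases of length $\log4+O(\delta)$, the last possibly cut short. Number the compute phases $0,1,\dots$.*

(i) *At time $h$ into a compute phase, $x(h)=e^{-h}x(0)+O(\delta)$.*

(ii) *If the machine makes at least $m$ steps and the run reaches compute phase $m$, then that phase starts with $x=x^{(m)}+O(\epsilon^{1/6})$.*

(iii) *If the machine never halts, then $x_1\ge-o(1)$ throughout the run.*

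*Proof.* By Lemma D.1 (ii), we may treat the clock and the registers as if all near boxes had $X,Y>0$, at the cost of a disturbance whose absolute value has integral $O(\delta)$.

We use the following comparison repeatedly. Suppose that a scalar $p$ satisfies $\dot p\le-\kappa+e'$ whenever $p>p_0$, where $\kappa\ge0$. Then

$$p(h)\le\max\{p_0,\ p(0)-\kappa h\}+\int_0^h|e'|. \tag{D.19}$$

To see this, integrate from the last time at which $p\le p_0$, or from 0 if there is none.

*The clock.* Near each half-axis, both adjacent values of $\Omega$ push $\xi$ across at speed at least $1/2$. By (D.19), within time $O(\delta)$ of coming within $\delta$ of a half-axis, $\xi$ is more than $\delta$ beyond it and does not come back. So (D.18) holds for each quarter turn with errors $O(\delta)$. The map $n\mapsto2n/(n+1)$ has slope $1/2$ at its fixed point 1. Hence $n=1+O(\delta)$ at every quarter turn, and each takes time $\log2+O(\delta)$.

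The phases are the successive half turns, the first being in $\xi_1>0$. In each, the other mode is near only for time $O(\delta)$, and we add its effect to the disturbance for that phase. This gives (i). Likewise, $y(h)=e^{-h}y(0)+O(\delta)$ in a copy phase.

*A compute phase.* Suppose that it starts with $|y|\le A'$ and $\eta_m:=|x-x^{(m)}|\le1/100$, where $x^{(m)}$ is a working configuration. By (i), $|x|\le A$ throughout. If $|y_j|>A'$, then for every pair $(\mu,\gamma)$, $v_j^\mu-\gamma$ has the sign of $y_j$ and size above $\delta$. So $|y|\le A'+1$ throughout, by (D.19).

During the last $1/(40A)$ units of time of a complete phase, (i) gives

$$|4x-x^{(m)}|\le A(e^{1/(40A)}-1)+\eta_m+O(\delta)<\tfrac1{12}.$$

All near boxes then use the pair $(\mu,\gamma)$ that belongs to the square of $x^{(m)}$. Put $p=v_j^\mu-\gamma$. When $|p|\ge\delta$, we have $\dot p=-K\operatorname{sgn}p-v_j^\mu$, up to the disturbance. Both $|p|$ and $|v_j^\mu|$ are at most $2A'+1$. By the choice of $K$ and (D.19), the phase ends with $p=O(\delta)$. At that time $y=g(4x)+O(\delta)$ and $4x=x(0)+O(\delta)$. Therefore

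$$|y-x^{(m+1)}|\le4\eta_m+O(\delta).$$

*The following copy phase.* Put $p=v_j^{1/4}$. Initially $|p|\le2A$. When $|p|\ge\delta$, we have $\dot p=-\frac K4\operatorname{sgn}p-p$, up to the disturbance. Since $K/4\ge2A$ and $\log4>1$, a complete phase ends with $p=O(\delta)$. At that time $x=4y+O(\delta)=y(0)+O(\delta)$, and $|y|\le A'$. Thus

$$\eta_{m+1}\le4\eta_m+O(\delta).$$

By Lemma D.1 (i), every phase in the run has $m\le\log(1/\epsilon)/\log16+O(1)$. Hence $\eta_m=O(4^m\delta)=O(\epsilon^{1/6})$. This closes the induction and proves (ii).

For (iii), all codes have a nonnegative first coordinate. So $x_1\ge-o(1)$ in compute phases, and $y_1\ge-o(1)$ in copy phases. In a copy phase, the focal value of $x_1$ is $K$ whenever $x_1<4y_1-8\delta$. By (D.19), $x_1\ge-o(1)$ there as well. These bounds also apply to a phase that is cut short. *Q.E.D.*

### D.4 Proof of the theorem

[1] Suppose that the machine halts after $m$ steps. We show that, for small $\epsilon$, every solution in $\mathcal A$ enters $\mathcal Z$. Suppose that one does not. Since $\mathcal Z$ is forward invariant, this solution lies in $\mathcal A\setminus\mathcal Z$ at all real times, and Proposition 5.3 [3] applies.

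Whenever $w\ge1/2$, all near boxes give $w$ a focal value of at least 1, so $\dot w\ge0.9-w$. If this ever happens, then $w\ge0.8$ from some time on. All near boxes then have focal point $H\mathbf 1$, so $\dot z_j\ge b+0.9-z_j$ for every $j$, and the solution enters $\mathcal Z$. Hence

$$w<1/2\quad\text{at all times.} \tag{D.20}$$

In every box, $f_j-f_w\le17K$. The term $\lambda U\mathbf 1$ cancels in differences, so $F_j-F_w\le17K+1/5$. By (4.7) and (D.20), $z_j\le17K+1\le b-2$ for all $j$. The solution is therefore regular at all times. By (4.7) again, it satisfies (D.17), $E\le6$ and $w\ge-\epsilon^2$.

If $E<1/5$ at all times, then (D.16) and (4.7) give $w\ge1-\epsilon^2$, contradicting (D.20). So Lemma D.1 applies from some time on. By Lemmas D.1 (iii) and D.2, every late run satisfies the hypothesis of Lemma D.3. For small $\epsilon$, such a run contains the whole of compute phase $m$, throughout which $x_1\le-1/3+o(1)$. The alarm then has focal value 1 for a time $\log4+O(\delta)$, so $w$ reaches $3/4-o(1)$. This again contradicts (D.20).

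Thus the sets $\{a\in\mathcal A:\varphi_T(a)\in\mathcal Z\}$ cover $\mathcal A$. They are relatively open and increase with $T$. By compactness, $\mathcal A=\varphi_T(\mathcal A)\subset\mathcal Z$ for some $T$. By Proposition 5.3 [2] and Lemma 4.2 [1], cooperation is learned.

[2] Suppose that the machine never halts. Let $\mathcal O$ be the set of $a\in V$ that satisfy (D.17) strictly and

$$\underline a<a_0<\tfrac14,\qquad\big|(X,Y)-(-\tfrac1{10},\tfrac9{10})\big|<\tfrac1{100},\qquad x_1>-\tfrac1{12},\qquad|w|<\tfrac1{10}.$$

This set is relatively open, and it is nonempty by Proposition 5.3 [1]. Follow a solution from $\overline{\mathcal O}$ for as long as it is regular.

The timer takes more than $\log5$ to start its first run: it needs at least $\log1.89-o(1)$ to leave its quadrant and, by (D.18), at least $\log1.98-o(1)$ for each of the next two. By Lemma D.2, $x_1\ge-1/12$ until then, and the run satisfies the hypothesis of Lemma D.3. So $x_1\ge-o(1)$ during the run and, by Lemma D.2, in the reset that follows. The run ends with the timer at $(0,1)+o(1)$. A time $\log(20/19)$ later, the timer is at $(-\frac1{10},\frac9{10})+o(1)$.

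Throughout this circuit, $E\ge0.9$ and $x_1\ge-1/12$. Hence, while $|w|\le1/10$, no near box satisfies (D.16), and $\dot w=-w+O(\epsilon^2)$. This keeps $|w|<1/10$ at positive times. Proposition 5.3 [1] keeps $a_0$ in $(\underline a,1/4)$ at positive times. By (D.17) and the bounds on the timer and the alarm, $|z|\le18K<b-2$.

The solution therefore remains regular, and it is back in $\mathcal O$ at the end of the circuit, after a time greater than 1. Thus $\mathcal O^+\subset\mathcal X$, and Lemma 4.2 [2] applies. With positive probability, $\limsup_ta_{0,t}\le1/4$ and $\limsup_ta_{j,t}\le b-2$ for all $j\ge1$, whereas $u(\mathbf C)=(1,U\mathbf 1)$ with $U\ge b+1$. So cooperation fails.

The game is computable from the machine, and halting on the blank tape is undecidable. This proves the last assertion. *Q.E.D.*
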